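# The Cost of Changing the Step Size in Halpern's Method for the Split Equality Variational Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chaichuay and Kangtunyakarn [Thai J. Math. 19 (2) (2021) 635–652] proposed a Halpern-type method for the split equality variational inequality problem in which the coupling step may change at every iteration. We consider inverse strongly monotone mappings defined on the whole space, anchoring weights $1/(n+1)$, and steps in a fixed compact subinterval of the admissible range. We determine how the worst-case residual of the $N$-th iterate depends on the total variation $V$ of the first $N$ steps. Up to constant factors it is $N^{-1/2}\exp(\Theta(\sqrt{V\log N}))$ for $V\le\log N$, and $N^{-\Theta(1/\log(2V/\log N))}$ for $\log N\le V\le e^{\sqrt{\log N}}$. With a fixed number $k$ of changes it has order $(\log N)^k/\sqrt N$. Thus even monotone steps can cost more than any power of $\log N$, and a bound on the variation guarantees a polynomial rate if and only if it is $O(\log N)$. All the examples are linear.

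**MSC:** 47H10; 47J25; 90C33

**Keywords:** split equality variational inequality problem; Halpern iteration; variable step sizes; lower bounds

## 1. Introduction

We begin with some notation.

i) $H_1,H_2,H_3$ are real Hilbert spaces, and $C_i\subseteq H_i$ is nonempty, closed and convex, with metric projection $P_{C_i}$, for $i=1,2$.

ii) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators, $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$.

iii) $A^i:H_i\to H_i$ is $\alpha$-inverse strongly monotone, that is, $\langle A^ix-A^ix',x-x'\rangle\ge\alpha\|A^ix-A^ix'\|^2$ for all $x,x'$.

iv) $VI(C_i,A^i)=\{x\in C_i:\langle A^ix,x'-x\rangle\ge0\text{ for all }x'\in C_i\}$.

Split problems go back to the feasibility problem of Censor and Elfving [1] and the CQ algorithm of Byrne [2]. Censor, Gibali and Reich [3] replaced the two sets by solution sets of variational inequalities. Moudafi and Al-Shemas [4] and Zhao [5] studied fixed point problems linked by an equation $Ax=By$.

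Chaichuay and Kangtunyakarn [6] considered *the split equality variational inequality problem (SEVIP)*, whose solution set is
$$\Omega=\{(x,y):x\in VI(C_1,A^1),\ y\in VI(C_2,A^2),\ Ax=By\}.$$
They proposed the following version of Halpern's iteration [7]:
$$\begin{cases}
u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\
x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_1}(I-\lambda_1A^1)u_n,\\
v_n=y_n+\gamma_nB^*(Ax_n-By_n),\\
y_{n+1}=\alpha_nv+(1-\alpha_n)P_{C_2}(I-\lambda_2A^2)v_n .
\end{cases}\tag{1.1}$$
Their strong convergence theorem assumes $\lambda_i\le2\alpha$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The steps $\gamma_n$ only have to stay in a compact subinterval of $(0,2/(\lambda_A+\lambda_B))$. No rate is given.

For a constant step, (1.1) is Halpern's iteration for one nonexpansive mapping. Sharpening a bound of Sabach and Shtern [8], Lieder [9] proved the next result, and Park and Ryu [10] showed that no deterministic method improves it.

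**Theorem 1.1.** *Let $S$ be a nonexpansive mapping of a Hilbert space with a fixed point $w^*$, and let $w_{n+1}=\frac1{n+1}w_1+\frac n{n+1}Sw_n$. Then $\|w_n-Sw_n\|\le2\|w_1-w^*\|/n$.*

Combined with inequality (3.3) below, this gives $\|Ax_n-By_n\|=O(n^{-1/2})$ for a constant step.

For variable steps the usual hypothesis is $\sum|\gamma_{n+1}-\gamma_n|<\infty$, as in Boţ and Meier [11]. Cheval [12] obtained rates for resolvent-type families in terms of a Cauchy modulus of this series. Cheval and Leuştean [13] obtained the rate $O(1/n)$ for such families when $\gamma_n=(n+2)/(n+1)$. Rates for inexact Halpern iterations are given in [14]. The arguments of [12, 13] add each increment of the step as an error term. They therefore give no decay that is uniform over, for instance, all monotone step sequences.

This leads us to ask what a change of step really costs in (1.1). For $\alpha_n=1/(n+1)$ we prove upper and lower bounds in terms of $V=\sum_{n<N}|\gamma_{n+1}-\gamma_n|$. For $V\le e^{\sqrt{\log N}}$ they match, up to constant factors and the constants in the exponents (Theorem 3.3). Each of a fixed number of changes costs a factor $\log N$, and monotone steps cost $\exp(\Theta(\sqrt{\log N}))$. No admissible choice of weights restores the rate $n^{-1/2}$ for all monotone steps (Theorem 3.5). We know of no earlier lower bounds of this kind.

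The tools are classical. The upper bounds use difference quotients and an interpolation argument in the manner of Meyers [15]. The examples combine the polynomials of Fejér and of Rudin and Shapiro with the storage functions of Willems [16].

**Remark 1.2.** The points $u_n,v_n$ need not lie in $C_1,C_2$, so we take $A^i$ to be defined on all of $H_i$. Also, the limit named in [6], $(P_{VI(C_1,A^1)}u,P_{VI(C_2,A^2)}v)$, need not belong to $\Omega$: take all spaces and sets equal to $\mathbb R$, $A=B=I$, $A^i=0$ and $u\ne v$. We do not use the convergence theorem of [6].

## 2. Preliminaries

Fix $0<a<b<2$ and $0<\lambda\le2\alpha$, and put $h=\lambda/(2\alpha)\in(0,1]$. We take $\lambda_1=\lambda_2=\lambda$ and $\gamma_n\in[a,b]$. The letters $c,C$ denote positive constants that depend only on $a,b,h$ and may change from line to line.

On $H_1\times H_2$ define
$$G(x,y)=Ax-By,\qquad T(x,y)=\big(P_{C_1}(I-\lambda A^1)x,\ P_{C_2}(I-\lambda A^2)y\big).$$
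The mapping $T$ is nonexpansive, and $\Omega=\{w:Tw=w,\ Gw=0\}$. With $w_n=(x_n,y_n)$ and $\bar w=(u,v)$, the method reads
$$w_{n+1}=\alpha_n\bar w+(1-\alpha_n)S_nw_n,\qquad S_n=T(I-\gamma_nG^*G).$$
We write
$$r_n=\|Gw_n\|+\|w_n-Tw_n\|,\qquad \delta_n=|\gamma_{n+1}-\gamma_n|.$$

A problem is *normalized* if $\lambda_A+\lambda_B\le1$ and some $w^*\in\Omega$ lies within distance $1$ of both $\bar w$ and $w_1$. Then $\|G\|\le1$. Every solvable problem can be normalized by rescaling the spaces, the operators $A,B$ and the steps. A problem is *linear* if $C_i=H_i$ and the $A^i$ are linear.

For a sequence $f=(f_n)_{n\in\mathbb Z}$ in a Hilbert space, let $(D_\ell f)_n=f_n-f_{n-\ell}$. Let $\|f\|$ be its $\ell^2$ norm, and let $\|f\|_{\le t}^2=\sum_{n\le t}\|f_n\|^2$. For finitely supported $f$ put
$$|f|_s^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\xi}|^{2s}\Big\|\sum_nf_ne^{in\xi}\Big\|^2d\xi .$$

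**Lemma 2.1** (See [17], [18])**.**

(1) *There is an absolute constant $C$ with $|\mathbf 1_{[k,\infty)}f|_{1/4}\le C|f|_{1/4}$ for all $k$ and $f$.*

(2) *Suppose that multiplication by a scalar sequence has norm at most $M_0$ for $|\cdot|_0$ and at most $M_1$ for $|\cdot|_{1/4}$. Then it has norm at most $M_0^{1-4s}M_1^{4s}$ for $|\cdot|_s$, $0<s<1/4$.*

Part (1) is the boundedness of the Riesz projection for the $A_2$ weight $|1-e^{i\xi}|^{1/2}$. Part (2) is interpolation with change of measure. Both pass from scalars to Hilbert spaces coordinatewise.

**Lemma 2.2.** *Let $0<s\le1/4$. There are $\nu_\ell\ge0$ such that, for all finitely supported $f$ and all $N\ge1$,*
$$|f|_s^2=\sum_{\ell\ge1}\nu_\ell\|D_\ell f\|^2,\qquad \sum_{\ell\ge1}\nu_\ell\min\{1,\ell/N\}^{3/2}\le CN^{-2s}.$$
*Moreover $\sup_n\|f_n\|+\|D_1f\|\le C|f|_s$. Here $C$ is absolute.*

*Proof.* By the binomial series, $(1-x)^s$ is a convex combination of the functions $1-x^k$, $k\ge1$, on $[-1,1]$. Also $\cos^k\xi$ is a convex combination of the functions $\cos\ell\xi$, $\ell\ge0$. Hence
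$$|1-e^{i\xi}|^{2s}=\sum_{\ell\ge1}\nu_\ell|1-e^{i\ell\xi}|^2$$
with $\nu_\ell\ge0$, and Parseval's identity gives the first formula.

For $\ell\ge m$, the mean of $|1-e^{i\ell\xi}|^2$ over $[0,2/m]$ is at least $1$. So $\sum_{\ell\ge m}\nu_\ell\le(2/m)^{2s}$, and summing over dyadic ranges of $\ell$ gives the second formula. The last claim follows from the Cauchy–Schwarz inequality, the bound $\int_{-\pi}^{\pi}|1-e^{i\xi}|^{-2s}d\xi\le C$, and $|1-e^{i\xi}|\le2|1-e^{i\xi}|^s$. ∎

**Lemma 2.3** (See [19, Chapter VIII], [20])**.**

(1) *For $M\ge1$, the Fejér polynomial $\frac1{10}\sum_{j=1}^M(\zeta^{M-j}-\zeta^{M+j})/j$ has modulus at most $1$ on the unit circle.*

(2) *If $K$ is a power of $2$, there is a polynomial of degree $K-1$ with all coefficients $\pm(2K)^{-1/2}$ and modulus at most $1$ on the unit circle.*

Part (1) follows from the standard bound $|\sum_{j\le M}j^{-1}\sin j\xi|\le1+\pi$.

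Let $\tau_i$ be the time of the $i$-th success in independent trials with success probability $h$.

**Lemma 2.4.** *Let $\sum_{i\ge1}q_i\zeta^i$ be a real polynomial of modulus at most $1$ on the unit circle. There are a real Hilbert space $Y$ and a linear isometry $W=(W',W'')$ of $Y\oplus\mathbb R$ into itself with the following property. If $f$ is a real sequence vanishing for $n\le0$, and*
$$s_1=0,\qquad s_{n+1}=(1-h)s_n+hW'(s_n,f_n),$$
*then $W''(s_n,f_n)=\sum_iq_i\,\mathbb Ef_{n-\tau_i}$.*

*Proof.* On finitely supported real sequences $(g_n)_{n<0}$ consider the quadratic form $\sum_{n<0}(g_n^2-(q*g)_n^2)$. It is nonnegative by Parseval's identity. Let $Y$ be the completion of the quotient by its null space.

Given $g$ and a number $g_0$, let $W'(g,g_0)$ be obtained by appending $g_0$ and lowering all indices by one, and let $W''(g,g_0)=(q*g)_0$. The form changes by $g_0^2-(q*g)_0^2$, so $W$ induces an isometry. Feeding in a unit impulse shows that its blocks satisfy $W_{22}=0$ and $W_{21}W_{11}^{i-1}W_{12}=q_i$.

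Put $(\Theta f)_n=\mathbb Ef_{n-\tau_1}$. The recursion says $s=\Theta(W_{11}s+W_{12}f)$. Hence $s=\sum_{i\ge1}W_{11}^{i-1}W_{12}\Theta^if$, where the sum is finite at each $n$. Now apply $W_{21}$. ∎

## 3. Main Results

**Theorem 3.1.** *Apply (1.1) to a normalized problem, with $\alpha_n=1/(n+1)$ and $\gamma_n\in[a,b]$. Let $N\ge2$ and $V=\sum_{n<N}\delta_n$. Then for every $\varepsilon\in(0,1]$ and every $K\ge2$,*
$$r_N\le CN^{-1/2+\varepsilon}\prod_{n<N}\Big(1+\frac{C\delta_n}{\varepsilon}\Big),\tag{3.1}$$
$$r_N\le C^{1+V/K}N^{-c/\log K}.\tag{3.2}$$

*Proof.* Let $\rho=\max\{|1-a|,|1-b|\}\in(0,1)$. Put
$$z_n=Gw_n,\qquad z_n'=(1-\gamma_n)z_n,\qquad p_n=nz_n,\qquad p'_n=nz'_n,$$
and extend these sequences by zero to $n\le0$.

**Step 1. Comparison with a time shift.** In this step we use only $|1-\gamma_n|\le\rho$. Since $T$ is nonexpansive and $\|G\|\le1$, expanding the square gives
$$\|S_jw-S_nw'\|^2\le\|w-w'\|^2-\|Gw-Gw'\|^2+\|(1-\gamma_j)Gw-(1-\gamma_n)Gw'\|^2.\tag{3.3}$$
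Take $w'=w^*$. We get $\|S_nw_n-w^*\|\le\|w_n-w^*\|\le1$ and
$$(n+1)\|w_{n+1}-w^*\|^2\le1+n\|w_n-w^*\|^2-(1-\rho^2)n\|z_n\|^2 .$$
Hence $\sum_{n\le t}n\|z_n\|^2\le Ct$. Summing over dyadic ranges, we obtain
$$\|p\|_{\le t}\le Ct,\qquad \sum_{n=1}^t\min\{n,\ell\}^2\|z_n\|^2\le\ell^{3/2}\sum_{n=1}^t\sqrt n\,\|z_n\|^2\le C\ell^{3/2}t^{1/2}.\tag{3.4}$$

We claim that for all $\ell,t\ge1$,
$$\|D_\ell p\|_{\le t}\le\|D_\ell p'\|_{\le t}+C\ell^{3/4}t^{1/4}.\tag{3.5}$$
For $\ell\ge t$ this follows from (3.4). Let $\ell<t$, and put
$$E_n=n\|w_{n+\ell}-w_n\|,\qquad Z_n=n\|z_{n+\ell}-z_n\|,\qquad Z_n'=n\|z'_{n+\ell}-z'_n\|.$$
Then $Z_n\le E_n$ and $E_1\le2$. We have
$$(n+1)(w_{n+\ell+1}-w_{n+1})=n(S_{n+\ell}w_{n+\ell}-S_nw_n)+\frac{\ell}{n+\ell+1}(S_{n+\ell}w_{n+\ell}-\bar w).$$
So (3.3) gives
$$E_{n+1}\le(E_n^2-Z_n^2+Z_n'^2)^{1/2}+2(\ell/n)^{3/4}.$$
For $1\le n\le t-\ell$ define $L_n\ge0$ by
$$L_n^2=E_n^2+\sum_{1\le i<n}Z_i^2+\sum_{n\le i<t-\ell}Z_i'^2 .$$
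The triangle inequality gives $L_{n+1}\le L_n+2(\ell/n)^{3/4}$. Therefore
$$\Big(E_{t-\ell}^2+\sum_{1\le i<t-\ell}Z_i^2\Big)^{1/2}\le\Big(\sum_{1\le i<t-\ell}Z_i'^2\Big)^{1/2}+C\ell^{3/4}t^{1/4}.\tag{3.6}$$
Now $(D_\ell p)_n=(n-\ell)_+(D_\ell z)_n+\min\{n,\ell\}z_n$, and the same holds for $p',z'$. So (3.5) follows from (3.4) and (3.6).

Next,
$$\|w_N-Tw_N\|\le\frac2N+\|S_{N-1}w_{N-1}-Tw_N\|\le\frac2N+\|w_N-w_{N-1}\|+2\|z_{N-1}\|,$$
and $\|z_{N-1}\|\le\|z_N\|+\|w_N-w_{N-1}\|$. Using (3.6) with $\ell=1$ and $t=N$, we find
$$Nr_N\le C\big(\|p_N\|+\|D_1p'\|_{\le N}+N^{1/4}\big).\tag{3.7}$$

**Step 2. Proof of (3.1).** Let
$$Q_\ell(t)=\Big(\frac1\ell\sum_{t-\ell<n\le t}\|p_n\|^2\Big)^{1/2}.$$
For every $n$,
$$\|(D_\ell p')_n\|\le\rho\|(D_\ell p)_n\|+\sum_{\max\{1,n-\ell\}\le k<n}\delta_k\|p_{n-\ell}\|.$$
By Minkowski's inequality,
$$\|D_\ell p'\|_{\le t}\le\rho\|D_\ell p\|_{\le t}+\sqrt\ell\sum_{k<t}\delta_kQ_\ell(k).$$
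Since $\rho<1$, this and (3.5) give, for $t\le N$,
$$\|D_\ell p\|_{\le t}+\|D_\ell p'\|_{\le t}\le C\sqrt\ell\sum_{k<t}\delta_kQ_\ell(k)+C\ell^{3/4}N^{1/4}.\tag{3.8}$$

We have $Q_{2\ell}(t)\ge\min\{Q_\ell(t),Q_\ell(t-\ell)\}$, and so
$$Q_\ell(t)\le Q_{2\ell}(t)+\ell^{-1/2}\|D_\ell p\|_{\le t}.$$
Let $J=\lceil\log_2N\rceil$. By (3.4), $Q_{2^J}(t)\le C\sqrt N$. Adding the last display over dyadic $\ell$ and using (3.8), we get
$$Q_{2^j}(t)\le C\sqrt N+C\sum_{k<t}\delta_k\sum_{i=j}^{J-1}Q_{2^i}(k)\qquad(0\le j\le J).$$
Put $\Phi(t)=\max_{0\le j\le J}2^{-\varepsilon(J-j)}Q_{2^j}(t)$. Since $1-2^{-\varepsilon}\ge\varepsilon/2$,
$$\Phi(t)\le\Psi(t):=C\sqrt N+\frac C\varepsilon\sum_{k<t}\delta_k\Phi(k).$$
Hence $\Psi(t+1)\le(1+C\delta_t/\varepsilon)\Psi(t)$ and $\Psi(1)=C\sqrt N$. Finally $\|p_t\|=Q_1(t)\le2N^\varepsilon\Phi(t)$. So (3.7) and (3.8) give $Nr_N\le CN^\varepsilon\Psi(N)$, which proves (3.1).

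**Step 3. Proof of (3.2).** Divide $\{1,\dots,N\}$ greedily into consecutive intervals $I_1,\dots,I_k$, on each of which the steps have variation at most $K$. Then $k\le1+V/K$.

The sequence $\varphi^j_n=(1-\gamma_n)\mathbf 1_{I_j}(n)$ is bounded by $\rho$. It is a combination of indicators of half-lines whose coefficients have absolute sum at most $K+2$. By Lemma 2.1, for $s=c/\log K\le1/16$ with $c$ small enough,
$$|\varphi^jf|_s\le\rho^{1-4s}\big(C(K+2)\big)^{4s}|f|_s\le\sqrt\rho\,|f|_s .\tag{3.9}$$

Run the method with the given steps up to the end of $I_j$ and with the step $1$ afterwards. Step 1 applies to this run. Call its sequences $p$ and $p'$ by the names $p^j$ and $f^j$. Then $f^j=p'\mathbf 1_{I_1\cup\dots\cup I_j}$.

Let $\chi_n$ be $1$ for $n\le N$, $0$ for $n\ge2N$, and affine in between. Put $g^j=\chi p^j$. Since
$$(D_\ell g^j)_n=\chi_n(D_\ell p^j)_n+(\chi_n-\chi_{n-\ell})p^j_{n-\ell},$$
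inequalities (3.4) and (3.5) with $t=2N$ give
$$\|D_\ell g^j\|\le\|D_\ell f^j\|+CN\min\{1,\ell/N\}^{3/4}.$$
For $\ell>N$ we have simply used $\|g^j\|\le CN$. By Lemma 2.2,
$$|g^j|_s\le|f^j|_s+CN^{1-s}.$$

On the other hand, $f^j=f^{j-1}+\varphi^jg^j$ with $f^0=0$. So (3.9) yields
$$(1-\sqrt\rho)|f^j|_s\le|f^{j-1}|_s+CN^{1-s}.$$
It follows that $|f^k|_s+|g^k|_s\le C^kN^{1-s}$. Since $g^k_N=p_N$, and $f^k=p'$ up to index $N$, Lemma 2.2 and (3.7) give (3.2). ∎

We turn to the examples. The idea is that a change of step puts a jump into a nearly constant signal. A Fejér polynomial turns this jump into a shorter plateau, which is higher by a logarithmic factor. The next change of step is made during that plateau, so the factors multiply.

We now allow any weights $\alpha_n\in[0,1]$. Call a pair of integers $(N,m)$ *regular* if $2\le m<N$ and
$$\sum_{n=N-t}^{N-1}\alpha_n\le\frac{5t}m\quad(1\le t\le m),\qquad \sum_{n=\max\{1,N-2m\}}^{N-1}\alpha_n\ge1.\tag{3.10}$$
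For $\alpha_n=1/(n+1)$ and $N\ge4$, the pair $(N,\lfloor N/2\rfloor)$ is regular. Put
$$\mu(\gamma)=\frac{h(1-\gamma)}{1-(1-h)(1-\gamma)} .$$
On $(0,2)$ the denominator lies in $[h,2]$, so $|\mu|\le1$ and $\mu'\le-h/4$.

**Proposition 3.2.** *Let $(N,m)$ be regular. Let $P(\zeta)=\sum_{i=0}^{K-1}q_i\zeta^i$, $K\ge2$, be a nonzero real polynomial of modulus at most $1$ on the unit circle, and put $\Lambda=\sum|q_i|$. Suppose that $k\ge0$, $\theta\in(0,1]$ and $\gamma^{j,i}\in[a,b]$ satisfy*
$$\Big|\sum_{i=0}^{K-1}q_i\mu(\gamma^{j,i})\Big|\ge\theta\Lambda\quad(1\le j\le k),\qquad (4K/\theta)^kK\log m\le10^{-5}h^3m.\tag{3.11}$$
*Then there are a normalized linear problem and $kK+1$ consecutive blocks of indices in $(N-m,N]$, the last ending at $N$, with the following property. If the steps take the values*
$$\gamma^{k,K-1},\dots,\gamma^{k,0},\ \dots,\ \gamma^{1,K-1},\dots,\gamma^{1,0}$$
*on the first $kK$ blocks, are constant on the last block, and are otherwise arbitrary in $[a,b]$, then*
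$$\|Ax_N-By_N\|\ge\frac h{100}\,\frac{(\theta\Lambda)^k}{\sqrt m}.$$

*Proof.* **Step 1. The blocks.** For $0\le j\le k$ put
$$d_j=(4K)^j\lceil24h^{-1}K\log m\rceil,\qquad \ell_j=d_j/h.$$
By (3.11),
$$\ell_k/m\le h\theta^k/4000.\tag{3.12}$$
Let $t_0=N$, $t_j=t_{j-1}-\ell_{j-1}$ and $I_j=(t_j-\ell_j,t_j]$. These intervals lie in $(N-2\ell_k,N]\subseteq(N-m,N]$. The last block consists of the integers in $I_0$. For $j\ge1$ and $0\le i<K$, the block carrying $\gamma^{j,i}$ consists of the integers in
$$I_{j,i}=\big(t_j-4(i+1)\ell_{j-1},\ t_j-4i\ell_{j-1}\big].$$

**Step 2. The problem.** By a *cell* we mean a Hilbert space $Y$ with a linear map $W$ of $Y\oplus\mathbb R$ into itself of norm at most $1$. We use three kinds.

- The *source* has $Y=\mathbb R$ and $W(s,f)=(\sqrt{1-1/m}\,s,\ s/\sqrt m)$.
- A *modulator* has $Y=\mathbb R$ and $W(s,f)=(f,s)$.
- *Filter $j$* is given by Lemma 2.4 for the polynomial $\zeta^{2d_{j-1}}P(\zeta^{4d_{j-1}})$.

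Arrange them in the order

source, modulator $k$, filter $k$, …, modulator $1$, filter $1$, modulator $0$.

Let $X$ be the orthogonal sum of their spaces, and define $U:X\to X$ as follows. Each cell in turn applies its map $W$ to its own component and to the number passed by the preceding cell, the source receiving $0$. It keeps the first output as its new component and passes on the second. The last number is discarded. Adding the inequalities $\|W(s,f)\|^2\le\|s\|^2+f^2$ over the cells shows that $\|U\|\le1$.

Let $\Pi$ be the orthogonal projection onto the modulator coordinates, and let $e$ be the unit vector of the source. Take all spaces and sets equal to $X$, and put
$$A^1=A^2=\frac{I-U}{2\alpha},\qquad A=-B=\frac\Pi{\sqrt2},\qquad u=v=x_1=y_1=\frac e{\sqrt2}.$$
Since $\langle x-Ux,x\rangle\ge\frac12\|x-Ux\|^2$, the mappings $A^i$ are $\alpha$-inverse strongly monotone. The problem is normalized, with $w^*=0$. By symmetry, $x_n=y_n$.

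Let $\beta_n=\prod_{i=n}^{N-1}(1-\alpha_i)$ for $1\le n\le N$, and let $\beta_0=0$. The numbers $\pi_n=\beta_n-\beta_{n-1}$ are nonnegative, have sum $1$, and satisfy $\pi_{n+1}\le\alpha_n$. The vectors $\hat x_n=\sqrt2\beta_nx_n$ obey
$$\hat x_1=\pi_1e,\qquad \hat x_{n+1}=\big((1-h)I+hU\big)(I-\gamma_n\Pi)\hat x_n+\pi_{n+1}e,$$
and $\|Ax_N-By_N\|=\|\Pi\hat x_N\|$.

**Step 3. The signals.** Let $f^j_n$ be the number received by modulator $j$ when $U$ is applied to $(I-\gamma_n\Pi)\hat x_n$. Put
$$\Gamma_j=m^{-1/2}\Lambda^{k-j},\qquad \eta_j=12\ell_k/m+6(k-j)m^{-3}.$$
We show by downward induction that there is $\phi_j$ with $\theta^{k-j}/32\le|\phi_j|\le1$ and
$$|f^j_n|\le\Gamma_j\quad(n\le N),\qquad |f^j_n-\phi_j\Gamma_j|\le\eta_j\Gamma_j\quad(n\in I_j).\tag{3.13}$$

The source component of $\hat x_n$ is $\sigma_n=\sum_{i\le n}\pi_i\vartheta^{n-i}\in[0,1]$, where
$$\vartheta=1-h+h\sqrt{1-1/m}\in[1-1/m,1].$$
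We have $f^k_n=\sigma_n/\sqrt m$ and $|\sigma_{n+1}-\sigma_n|\le\alpha_n+1/m$. By (3.10), $|\sigma_n-\sigma_N|\le12\ell_k/m$ on $I_k$, and
$$\sigma_N\ge\big(1-\exp(-1)\big)(1-1/m)^{2m}\ge1/32.$$
So (3.13) holds for $j=k$, with $\phi_k=\sigma_N$.

Assume (3.13) for some $j$. The component $s_n$ of modulator $j$ satisfies
$$s_1=0,\qquad s_{n+1}=(1-h)(1-\gamma_n)s_n+hf^j_n,$$
so $|s_n|\le\Gamma_j$. This cell passes on $g_n=(1-\gamma_n)s_n$. Consider a block in $I_j$ with step $\gamma$, and put
$$s^*=\frac{h\phi_j\Gamma_j}{1-(1-h)(1-\gamma)},\qquad\text{so that}\quad \frac h2|\phi_j|\Gamma_j\le|s^*|\le\Gamma_j.$$
On this block, $|s_{n+1}-s^*|\le(1-h)|s_n-s^*|+h\eta_j\Gamma_j$. Also $(1-h)^{\ell_0-1}\le \exp(-d_0/2)\le m^{-3}$. Hence
$$|s_n-s^*|\le(\eta_j+2m^{-3})\Gamma_j\tag{3.14}$$
at every index of the block that is at least $\ell_0$ from the left end of its interval. If $j\ge1$, it follows that on the last three quarters of $I_{j,i}$,
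$$|g_n-\mu(\gamma^{j,i})\phi_j\Gamma_j|\le(\eta_j+2m^{-3})\Gamma_j .\tag{3.15}$$

Let $j\ge1$, $d=d_{j-1}$ and $\ell=\ell_{j-1}$. By Lemma 2.4,
$$f^{j-1}_n=\sum_iq_i\,\mathbb E\,g_{n-\tau_{(4i+2)d}},$$
so $|f^{j-1}_n|\le\Lambda\Gamma_j=\Gamma_{j-1}$.

Suppose that $\tau_{(4i+2)d}\notin[(4i+1)\ell,(4i+3)\ell]$. Then either the first $\lfloor(4i+1)\ell\rfloor$ trials contain at least $d/2$ more successes than expected, or the first $\lfloor(4i+3)\ell\rfloor$ trials contain at least $d/2$ fewer. Hoeffding's inequality [21] bounds the probability of a one-sided deviation $x$ in $n$ trials by $\exp(-2x^2/n)$. Both numbers of trials are at most $4Kd/h$, so this event has probability at most
$$2\exp\big(-hd/(8K)\big)\le2m^{-3}.$$
Outside this event, for $n\in I_{j-1}=(t_j,t_j+\ell]$, the index $n-\tau_{(4i+2)d}$ lies in the last three quarters of $I_{j,i}$, where (3.15) holds. On the event, the error is at most $2\Gamma_j$. This proves (3.13) for $j-1$, with
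$$\phi_{j-1}=\phi_j\Lambda^{-1}\sum_iq_i\mu(\gamma^{j,i}).$$

Finally apply (3.14) to modulator $0$ at $n=N$. Since $6k+2\le8\ell_k$, inequality (3.12) gives $\eta_0+2m^{-3}\le20\ell_k/m\le h\theta^k/200$. Thus
$$\|\Pi\hat x_N\|\ge\Big(\frac1{64}-\frac1{200}\Big)h\theta^k\Gamma_0\ge\frac h{100}\frac{(\theta\Lambda)^k}{\sqrt m}.\qquad∎$$

For $\alpha_n=1/(n+1)$, let $R_N(V)$ be the supremum of $r_N$ over all normalized problems and all steps in $[a,b]$ with $\sum_{n<N}\delta_n\le V$. Let $R_N^{(k)}$ be the corresponding supremum over steps that change at most $k$ times.

**Theorem 3.3.** *Fix $0<a<b<2$ and $0<\lambda\le2\alpha$.*

i) *For each $k\ge0$ there are $c_k,C_k>0$ such that, for all large $N$,*
$$c_k\frac{(\log N)^k}{\sqrt N}\le R_N^{(k)}\le C_k\frac{(\log N)^k}{\sqrt N}.$$

ii) *For $N\ge C$ and $0\le V\le\log N$,*
$$\frac c{\sqrt N}\,e^{c\sqrt{V\log N}}\le R_N(V)\le\frac C{\sqrt N}\,e^{C\sqrt{V\log N}}.$$

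iii) *For $N\ge C$ and $\log N\le V\le e^{\sqrt{\log N}}$,*
$$N^{-C/\log(2V/\log N)}\le R_N(V)\le CN^{-c/\log(2V/\log N)}.$$

*The lower bounds already hold for $\|Ax_N-By_N\|$ on linear problems. In i), and in ii) when $V\le b-a$, they hold with nondecreasing steps and also with nonincreasing steps.*

*Proof.* Take the regular pair $(N,m)$ with $m=\lfloor N/2\rfloor$. Proposition 3.2 with $k=0$, $K=2$ and $P=1$ gives the lower bound $c/\sqrt m$ for a constant step and large $m$.

In the first two cases let $P$ be the polynomial of Lemma 2.3(1), so that $K=2M+1$ and $\Lambda\ge\frac15\log M$. In each group of $K$ blocks, change the step once by $\pm\sigma$, between the blocks $i=M+1$ and $i=M$. Make no other changes. The coefficients with $i\le M$ sum to $\Lambda/2$, and the others sum to $-\Lambda/2$. So the first condition in (3.11) holds with
$$\theta=\frac{h\sigma}8,\qquad \theta\Lambda\ge\frac{h\sigma\log M}{40}.$$

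**Case i.** For the upper bound take $\varepsilon=1/\log N$ in (3.1). For the lower bound with $k\ge1$, take $\sigma=(b-a)/k$ and $M=\lfloor m^{1/(2k+2)}\rfloor$, with all changes of the same sign. Then (3.11) holds for large $m$, and Proposition 3.2 gives the claim.

**Case ii.** By Case i we may assume $V>0$. For the upper bound take $\varepsilon=\sqrt{V/\log N}$ in (3.1).

For the lower bound we use only that $(N,m)$ is regular, $m\ge C$ and $V\le2\log m$. Put
$$\sigma=\frac{b-a}4\sqrt{\frac V{\log m}},\qquad M=\big\lceil e^{120/(h\sigma)}\big\rceil,\qquad k=\Big\lfloor\frac{h\sigma\log m}{520}\Big\rfloor .$$
Then $\sigma\le\min\{1,b-a\}$, $\theta\Lambda\ge3$ and $4K/\theta\le e^{130/(h\sigma)}$. If $k\ge1$, then
$$(4K/\theta)^kK\le e^{260k/(h\sigma)}\le\sqrt m,$$
so (3.11) holds. If $k=0$, use the constant-step example. In both cases,
$$\|Ax_N-By_N\|\ge c\,m^{-1/2}3^k\ge c\,m^{-1/2}e^{c\sqrt{V\log m}}.\tag{3.16}$$
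The variation is $k\sigma\le V$. Changes of alternating sign keep the steps in $[a,b]$. If $V\le b-a$, all changes can have the same sign.

**Case iii.** Let $Q=V/\log N\ge1$. In (3.2) take $K=(c_1Q)^2$, where $c_1$ is a large constant. Then $C^{V/K}=N^{(Q\log C)/K}\le N^{c/(2\log K)}$, which gives the upper bound.

If $Q<2$, the constant-step example gives the lower bound. Otherwise let $K$ be the largest power of $2$ not exceeding $Q$, and take $P$ from Lemma 2.3(2). Then $\Lambda=\sqrt{K/2}$.

Use the step $a$ where $q_i>0$ and the step $b$ where $q_i<0$, or the reverse. The two resulting sums in (3.11) differ by $(\mu(a)-\mu(b))\Lambda$. So one of the two choices satisfies the first condition with $\theta=h(b-a)/8$.

Let $k$ be the largest integer satisfying the second condition in (3.11). For large $N$ we have $0\le k\le\log N/\log(4K)$. Changing the step only between consecutive blocks gives variation at most $2kK\le K\log N\le V$. By the maximality of $k$,
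$$\|Ax_N-By_N\|^2\ge\frac cm\Big(\frac{\theta^2K}2\Big)^k\ge\frac{c\,(\theta^3/8)^k}{K^2\log N}.$$
Since $\log K\le\sqrt{\log N}$, each of $k$, $\log K$ and $\log\log N$ is at most $C\log N/\log K$. Also $K^3\ge2Q$. The lower bound follows. ∎

Since $R_N(V)$ is nondecreasing in $V$, we obtain two thresholds.

**Corollary 3.4.** *Let $\{V_N\}$ be a sequence of nonnegative numbers.*

i) *$R_N(V_N)=N^{-1/2+o(1)}$ if and only if $V_N=o(\log N)$.*

ii) *$R_N(V_N)=O(N^{-s})$ for some $s>0$ if and only if $V_N=O(\log N)$.*

In Theorem 3.3 the example depends on $N$. The loss also occurs along a single run, whatever admissible weights are used.

**Theorem 3.5.** *Fix $0<a<b<2$ and $0<\lambda\le2\alpha$.*

i) *If $\alpha_n=1/(n+1)$, $\gamma_n\in[a,b]$ and $\sum\delta_n<\infty$, then $r_n\le n^{-1/2}\exp(o(\sqrt{\log n}))$, uniformly over normalized problems.*

ii) *Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\varepsilon_n\to0$. There are a nondecreasing sequence of steps in $[a,b]$ and a normalized linear problem such that*
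$$\|Ax_n-By_n\|\ge n^{-1/2}\exp\big(\varepsilon_n\sqrt{\log n}\big)\quad\text{for infinitely many }n.$$

*Proof.* i) Given $V>0$, choose $n_0$ with $\sum_{n>n_0}\delta_n\le V$. Taking $\varepsilon=\sqrt{V/\log N}$ in (3.1) gives, for large $N$,
$$r_N\le CN^{-1/2}(1+C/\varepsilon)^{n_0}e^{C\sqrt{V\log N}}.$$
Since $V>0$ is arbitrary, the claim follows.

ii) We first find regular pairs. Let $n_1=1$, and let $n_{i+1}$ be the least integer with $\sum_{n_i\le n<n_{i+1}}\alpha_n\ge1$. These sums are at most $2$, and the gaps $n_{i+1}-n_i$ tend to infinity. So for infinitely many $i$,
$$2\le m:=n_{i+1}-n_i\le n_{i+2}-n_{i+1}.$$
For such an $i$, let $N$ minimize $\sum_{n<N}\alpha_n-5N/m$ over the integers in $[n_i,n_i+2m]$. The sum grows by at most $4$ on this interval, so $N>n_i+m$. Minimality gives the first condition in (3.10). The second holds because $N-2m\le n_i$ and $N>n_{i+1}$. Thus there are regular pairs with both $m$ and $N-m$ arbitrarily large.

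Put $V_j=2^{-j}(b-a)$ for $j\ge1$. Choose regular pairs $(N_j,m_j)$ with disjoint, successive intervals $(N_j-m_j,N_j]$ and with $m_j$ large. Start with the step $a$. On the $j$-th interval make the upward changes used for (3.16) with $V=V_j$, and make no other changes.

Take the orthogonal sum of the corresponding linear problems, multiplying the anchor and the initial point of the $j$-th by $2^{-j}$. The sum is normalized, and its components evolve independently. The function $x^{-1/2}e^{c\sqrt{V_j\log x}}$ decreases for large $x$, so (3.16) gives
$$\|Ax_{N_j}-By_{N_j}\|\ge2^{-j}c\,N_j^{-1/2}e^{c\sqrt{V_j\log N_j}}.$$
This exceeds the required bound if each $N_j$ is chosen large enough. ∎

**Remark 3.6.** *i)* Monotone steps in $[a,b]$ have variation at most $b-a$. For $\alpha_n=1/(n+1)$, their worst-case residual is therefore $N^{-1/2}\exp(\Theta(\sqrt{\log N}))$, however short the interval $[a,b]$ is.

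*ii)* The proof of Theorem 3.1 uses only that $T$ is nonexpansive and fixes $w^*$. Its constants depend only on $a$ and $b$, and it also holds for unequal $\lambda_1,\lambda_2\in(0,2\alpha]$.

## 4. Application

The same orders hold for the two problems to which (1.1) is applied in [6].

### 4.1. Split Equality Fixed Point Problem

Here one seeks $x=T^1x$ and $y=T^2y$ with $Ax=By$; see [4, 5]. A mapping $T^i$ is $\kappa$-strictly pseudocontractive, $0\le\kappa<1$, if
$$\|T^ix-T^ix'\|^2\le\|x-x'\|^2+\kappa\|(I-T^i)x-(I-T^i)x'\|^2 .$$

**Theorem 4.1.** *Fix $\kappa\in[0,1)$ and $0<\lambda\le1-\kappa$. Consider (1.1) with $C_i=H_i$ and $A^i=I-T^i$, where $T^i:H_i\to H_i$ is $\kappa$-strictly pseudocontractive. Then Theorems 3.1, 3.3 and 3.5 hold for this class of problems.*

*Proof.* Expanding the square shows that $T^i$ is $\kappa$-strictly pseudocontractive exactly when $I-T^i$ is $\frac{1-\kappa}2$-inverse strongly monotone. So the upper bounds apply with $\alpha=(1-\kappa)/2$. The examples have $C_i=H_i$, and hence belong to the class with $T^i=I-A^i$. ∎

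### 4.2. Null Point Problem of Maximal Monotone Operators

Let $M_1,M_2$ be maximal monotone operators, possibly set-valued. One seeks $x\in M_1^{-1}(0)$ and $y\in M_2^{-1}(0)$ with $Ax=By$; compare Chang and Agarwal [22].

**Theorem 4.2.** *In (1.1) and in the definition of $T$, replace $P_{C_i}(I-\lambda_iA^i)$ by the resolvent $(I+M_i)^{-1}$. Then Theorems 3.1, 3.3 and 3.5 hold for the resulting method, and the examples have linear resolvents.*

*Proof.* The resolvents are nonexpansive, and their fixed points are the null points of the $M_i$. So the upper bounds follow from Remark 3.6 ii).

For the lower bounds take $h=1/2$. In the examples, $P_{C_i}(I-\lambda A^i)$ is then $(I+U)/2$, which is firmly nonexpansive and defined everywhere. By Minty's theorem [23], such a mapping is the resolvent of a maximal monotone operator. ∎

## 5. Conclusion

The method (1.1) allows its coupling step to vary, but the variation slows the last iterate in the worst case. With weights $1/(n+1)$, a fixed number $k$ of changes costs $(\log N)^k$, and variation $V\le\log N$ costs $\exp(\Theta(\sqrt{V\log N}))$. A bound on the variation guarantees a polynomial rate precisely when it is $O(\log N)$. The classical assumption of summable increments therefore preserves the exponent $1/2$, but it does not preserve the rate $n^{-1/2}$, even up to powers of $\log n$. We have not determined the best constants in the exponents of Theorem 3.3, and the upper bounds are proved only for the weights $1/(n+1)$.
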